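# Repurchasing Computing Resources without Subsidy: A Constant Fraction of First-Best Gains with Gross Substitutes on Both Sides

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leased computing resources often sit idle while other clients wait for them. A provider can repurchase and release them, but it knows neither what current clients can spare nor what new clients need. We ask how much of the lost value can be recovered without a subsidy. We allow any number of clients and kinds of resources. Types are finitely supported and independent across clients, while one client's capacities and valuations may be arbitrarily correlated. We prove that if the clients on both sides have gross-substitutes preferences over units, then some Bayesian incentive compatible, interim individually rational and exactly budget-balanced mechanism obtains at least 1/100 of the first-best gains from trade. Neither side has to be additive. If gross substitutes is weakened to submodularity, no constant is possible, even with a single buyer. The mechanism is derived from a finite linear program, which may have exponential size.

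## 1 Introduction

Accelerators are scarce, and yet many leased ones are unused, because clients reserve resources before they know their workloads. Moving idle units to other clients creates value without any new hardware.

Deng, Zheng, Sheng and Qin [1] proposed that the provider buy these units back. In their model a client privately knows her idle capacity and her valuation per unit. The provider resells at an exogenous price and designs a contract to maximize its own utility.

Their motivation, however, is efficient utilization, and this raises a different question. The new clients also have private values and demands. The Myerson–Satterthwaite theorem [2] then rules out full efficiency without a subsidy. Can a self-financing provider always recover a constant fraction of the value lost to idleness?

Bergemann, Cai, Wang, Wu and Xu [7] showed that one half is attainable for additive values and costs under public downward-closed constraints. Repurchasing is not additive. A new client values units only up to her private demand. A current client gives up her least useful machines first, and may be able to spare either of two GPU models but not both. The value of one trade thus depends, in a privately known way, on the client's other trades.

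Our main contribution, Theorem 1, is a positive answer whenever preferences on **both** sides satisfy gross substitutes, the classical condition for the existence of market-clearing prices [14]. The guarantee is 1/100 for all independent, finitely supported priors, with Bayesian incentives and interim participation. It does not depend on the numbers of clients, resources or units. Theorem 2 shows that diminishing returns alone do not suffice.

The proof works in the dual of the mechanism design program and tests it on markets where few sellers are present. In such a market a buyer receives only a small part of her bundle. Without additivity, other types may value that part very highly, which creates large information rents. Our new tool is a thin pool of *optional* trades, generated by a stationary sequence of type profiles. Stationarity makes the rents telescope, and substitutability lets the optional trades coexist with the required ones.

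## 2 Related Works

*Approximating Gains from Trade.* Deng, Mao, Sivan and Wang [3] obtained the first constant fraction of the first best in single-item bilateral trade. Liu, Qin, Ren and Wang [4] proved that the optimal fraction is 1/2, so the constant in Theorem 1 cannot exceed 1/2. Bei et al. [5] and Liu et al. [6] extended this bound to single-dimensional matching markets. Cai et al. [8] studied a multi-dimensional buyer facing single-dimensional sellers. Markets with one additive seller and XOS buyers have also been considered; see the discussion in [9].

The closest work is that of Bergemann et al. [7]. They observed that dual solutions, which are flows as in [10], define Markov chains along which virtual types average to true types. Section 4.1 follows their approach, and we include the proofs for completeness. Our reference profiles resemble the surrogates of Hartline et al. [18]. The new parts are Lemma 6 and its use in Section 4.2.

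*Mechanism Design with Private Quantities.* Devanur et al. [11] studied revenue maximization for a buyer with a private value and a private demand. Gerstgrasser et al. [12] approximated total welfare in multi-unit bilateral trade, which does not imply any approximation of the gains from trade. Segal-Halevi et al. [13] gave a multi-unit double auction that is nearly efficient in large markets. We assume nothing about market size.

## 3 Preliminaries

### 3.1 The Two-Sided Repurchasing Problem

A provider stands between a set $S$ of current clients (*sellers*) and a set $B$ of new clients (*buyers*). Let $N=S\cup B$. There are finitely many kinds of resources, traded in indivisible units.

Client $i$ has a private type $t_i$, drawn independently from a known prior $f_i$ with finite support $T_i$. Her valuation $v_i(t_i,\cdot)$ is defined on bundles and vanishes on the empty bundle. A buyer's valuation is finite. A seller's valuation is minus her nonnegative cost of returning the bundle, and is $-\infty$ outside a finite set. We call the set $C_i(t_i)$ of bundles with finite value the *capacity set*.

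**Definition 1 (Gross Substitutes).** Regard a bundle as a finite set of distinct units. A valuation $v$ satisfies *gross substitutes* if for all such sets $Y,Z$ and every $e\in Y\setminus Z$ there is an $e'$, either an element of $Z\setminus Y$ or nothing, with
$$v(Y)+v(Z)\le v(Y-e+e')+v(Z+e-e'). \tag{1}$$

This is the exchange form of the condition, also called M$^\natural$-concavity [15]. It covers the valuation–capacity types of [1], every concave valuation or convex cost of one resource, and unit-demand valuations. It also covers convex costs for several resources under a shared private limit on the total. Adding a price to each unit preserves (1). Taking $Z=\emptyset$ shows that capacity sets are closed under removing units.

A *ticket* is one unit passing from a named seller to a named buyer. For a set $Z$ of tickets, $Z_i$ denotes those involving client $i$, and $v_i(t_i,Z)$ is her value for the bundle they form.

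The next property of substitutes is standard [15].

**Lemma 1 (Optional Units).** *Let $v$ satisfy (1), and let $X,O$ be disjoint finite sets with $v(X)>-\infty$. For $F\subseteq X$ and $O'\subseteq O$, the quantity $\max_{Y\subseteq O'}v(F\cup Y)$ is finite and is a submodular function of $F\cup O'$. In particular, $v$ is submodular on the subsets of $X$.*

A proof is given in Appendix A.

We use two further standard facts (cf. [17]). Let $w$ be finite and submodular on the subsets of an ordered set $X$, and let $\Delta_e$ be the marginal value of $e$ given its predecessors. Then
$$w(R)\ge w(\emptyset)+\sum_{e\in R}\Delta_e\qquad(R\subseteq X), \tag{2}$$
with equality for $R=X$. Hence, if a random set $R$ contains each element with probability $q$, not necessarily independently, then
$$\mathbb E\,w(R)\ge(1-q)\,w(\emptyset)+q\,w(X). \tag{3}$$

### 3.2 Mechanism

The interaction has three steps.

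- *Commitment.* The provider announces a possibly randomized rule that maps reports to bundles and payments.
- *Reporting.* The clients report types simultaneously.
- *Repurchasing and releasing.* Sellers return bundles, buyers receive bundles made of returned units, and payments are made. Returned units may be left unused.

A client's utility is her value minus her payment, which may be negative. As in [1], a seller cannot take on an obligation beyond her capacity: a report that leads to one with positive probability has utility $-\infty$.

**Definition 2 (Feasible Mechanism).** A mechanism is *feasible* if it satisfies the following conditions.

- *Incentive compatibility.* Truthful reporting maximizes each type's expected utility when the others are truthful.
- *Individual rationality.* This expected utility is nonnegative.
- *Budget balance.* The payments always sum to zero.

### 3.3 Problem Formulation

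The *gains from trade* of a mechanism are the expected sum of the clients' values. The first best is
$$\mathrm{FB}=\mathbb E\max_Z\sum_{i\in N}v_i(t_i,Z).$$

Consider rules that choose, for each report profile, a lottery over ticket sets within the reported capacity sets. Let $V_i(\tau',\tau)$ be the expected value of type $\tau'$ when she reports $\tau$, and let $\pi_i(\tau)$ be her expected payment. The second best $\mathrm{SB}$ is the value of the finite linear program
$$
\begin{aligned}
\max\quad&\textstyle\sum_{i,\tau}f_i(\tau)V_i(\tau,\tau)\\
\text{s.t.}\quad&V_i(\tau',\tau')-\pi_i(\tau')\ge V_i(\tau',\tau)-\pi_i(\tau)\quad\text{whenever }C_i(\tau)\subseteq C_i(\tau'),\\
&V_i(\tau,\tau)-\pi_i(\tau)\ge0,\qquad \textstyle\sum_{i,\tau}f_i(\tau)\pi_i(\tau)\ge0.
\end{aligned}\tag{4}
$$
This program ignores overstated capacities and only forbids an expected deficit. Both relaxations are harmless.

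**Lemma 2 (Implementation).** *Suppose that all valuations satisfy gross substitutes. For every $\eta>0$, some feasible mechanism has gains from trade at least $\mathrm{SB}-\eta$.*

The proof is in Appendix B.

## 4 Efficient Repurchasing with Substitutes on Both Sides

**Theorem 1 (Constant Efficiency).** *Suppose that types are independent and finitely supported, and that every type of every buyer and seller satisfies gross substitutes. Then $\mathrm{SB}\ge\mathrm{FB}/90$, and some feasible mechanism has gains from trade at least $\mathrm{FB}/100$.*

The second claim is trivial if $\mathrm{FB}=0$. Otherwise it follows from the first by Lemma 2. We prove the first claim in Sections 4.1 and 4.2.

### 4.1 Characterization of the Second Best

For a Markov generator $L$, write $(Lh)(\tau)=\sum_{\tau'\ne\tau}L(\tau,\tau')\,(h(\tau')-h(\tau))$, omitting terms with zero rate.

**Lemma 3 (Virtual Valuations).** *There are $a\in(0,1]$ and Markov generators $L_i$ on $T_i$ such that $f_iL_i\le(1-a)f_i$, transitions never shrink the capacity set, and*
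$$\mathbb E\max_Z\sum_i\psi_i(t_i,Z)=a\,\mathrm{SB},\qquad\text{where }\ \psi_i(\cdot,Z)=v_i(\cdot,Z)-L_iv_i(\cdot,Z). \tag{5}$$
*The maximum is over ticket sets within the capacity sets of $t$.*

The proof is in Appendix C.

Draw a *reference profile* $t$ from the prior. Run the chains $L_i$ independently, starting from $t_i$. For a *clock* $u\in(0,1]$, let $t_i(u)$ be the state at time $\ln(1/u)$, so that $t_i(1)=t_i$. Since $f_iL_i\le(1-a)f_i$, we have $f_ie^{\theta L_i}\le e^{(1-a)\theta}f_i$ for all $\theta\ge0$. Therefore
$$\Pr[t_i(u)=\tau]\le u^{a-1}f_i(\tau)\le f_i(\tau)/u. \tag{6}$$
Given the starting state, every function $h$ that is finite on the reachable states satisfies
$$\frac{d}{du}\Big(u\,\mathbb E\,h(t_i(u))\Big)=\mathbb E\,(h-L_ih)(t_i(u)). \tag{7}$$

**Lemma 4 (Test Markets).** *Let each client be either absent or present with a type $\hat t_i$. Suppose that these states are independent across clients and that $\Pr[i\text{ present},\ \hat t_i=\tau]\le f_i(\tau)$. Let $Z$ be any random set of tickets between present clients, within their capacity sets. Then, summing over present clients,*
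$$\mathbb E\sum_i\psi_i(\hat t_i,Z)\le a\,\mathrm{SB}\qquad\text{and}\qquad\mathbb E\sum_iv_i(\hat t_i,Z)\le\mathrm{FB}.$$

*Proof.* Independently give each absent client a type drawn from the unused part of $f_i$. The completed profile follows the prior. The set $Z$ is admissible for it and gives absent clients zero value and zero virtual value. Apply (5) and the definition of $\mathrm{FB}$. ∎

For every profile $t$, fix an efficient ticket set $X(t)$. When tickets carry prices, paid by the buyer to the seller, let $\bar v_i$ and $\bar\psi_i$ denote $v_i$ and $\psi_i$ net of these prices. Then $\bar\psi_i=\bar v_i-L_i\bar v_i$. Prices cancel in sums over clients, so Lemma 4 also holds for net values.

**Lemma 5 (Reference Prices).** *The tickets of $X(t)$ have prices and weights $g_e\ge0$ such that $\sum_eg_e=\sum_iv_i(t_i,X(t))$ and*
$$\bar v_i(t_i,Z)\ge\tfrac12\sum_{e\in Z_i}g_e\ge0\qquad\text{for all }i\text{ and all }Z\subseteq X(t). \tag{8}$$

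*Proof.* Order $X(t)$. For a ticket $e$ between $b$ and $s$, let $\Delta_{b,e}$ and $\Delta_{s,e}$ be their marginal values given its predecessors. Put $g_e=\Delta_{b,e}+\Delta_{s,e}$. By submodularity, $g_e$ is at least the loss from deleting $e$ from $X(t)$, which is nonnegative by efficiency. At the price $(\Delta_{b,e}-\Delta_{s,e})/2$, both net marginal values equal $g_e/2$. Now apply (2). ∎

We fix these prices for every $t$.

### 4.2 Bounding the First Best

Keep each buyer independently with probability $q$, and let $X^{B,q}$ consist of the tickets of $X(t)$ whose buyer is kept. Define $X^{S,q}$ in the same way for sellers. Put
$$A_S(u,q)=u\sum_{s}\mathbb E\,\bar v_s(t_s(u),X^{B,q}),\qquad A_B(u,q)=u\sum_{b}\mathbb E\,\bar v_b(t_b(u),X^{S,q}).$$
Both tend to $0$ as $u\to0$. By (8), both are at least $q\,\mathrm{FB}/2$ at $u=1$. A prime denotes the derivative in $u$. By (7),
$$A_S'(u,q)=\sum_s\mathbb E\,\bar\psi_s(t_s(u),X^{B,q}),$$
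and likewise for $A_B'$.

Let each seller be present with probability $\sigma\le u^{1-a}$, with type $t_s(u)$. Let each buyer be present with probability $\beta\le\tilde u^{1-a}$, with type $t_b(\tilde u)$. Execute the tickets of $X(t)$ between present clients. By (6) and Lemma 4,
$$\sigma A_S'(u,\beta)+\beta A_B'(\tilde u,\sigma)\le a\,\mathrm{SB}. \tag{9}$$

We would like to divide by $\sigma$ and integrate in $u$. For additive clients the second term is proportional to $\sigma$. In general it can stay large and negative over arbitrarily many scales of $\sigma$. The key lemma replaces it by an error that is integrable after this division. From now on, $\rho=1/8$.

**Lemma 6 (Absorption).** *If $0\le\beta\le\rho$ and $0<\sigma\le\min\{10^{-7},\,0.98\,u^{1-a}\}$, then*
$$\sigma A_S'(u,\beta)\le a\,\mathrm{SB}+\sigma^{1/3}\,\mathrm{FB}. \tag{10}$$
*The same inequality holds with $A_B$ in place of $A_S$.*

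The proof is in Appendix D. We now finish the proof of Theorem 1 in two scenarios.

**Scenario: $a\ge1/90$.** Give each client an independent clock $u_i$, uniform on $(0,1]$. Let her be present with probability $a$, with type $t_i(u_i)$. Lemma 4 applies because $a\int_0^1u^{a-1}du=1$. Execute the set $Z$ of tickets of $X(t)$ between present clients. By (7) and (8),
$$a\,\mathrm{SB}\ge\mathbb E\sum_i\bar v_i(t_i,Z)\ge\mathbb E\sum_{e\in Z}g_e=a^2\,\mathrm{FB}.$$
Hence $\mathrm{SB}\ge\mathrm{FB}/90$.

**Scenario: $a<1/90$.** Let $r=10^{-10}$ and $A=A_S+A_B$. We treat three ranges of the clock and then combine them.

**Step 1: clocks in $[\rho,1]$.** Take $\beta=\sigma=\rho$ in (9) and average over $u,\tilde u\in[\rho,1]$. This gives $\frac17\,[A(1,\rho)-A(\rho,\rho)]\le a\,\mathrm{SB}$. Since $A(1,\rho)\ge\mathrm{FB}/8$,
$$\mathrm{FB}\le8A(\rho,\rho)+56a\,\mathrm{SB}. \tag{11}$$

**Step 2: clocks in $[r,\rho]$.** Let $\beta\le\rho$. Take $\sigma=u$ in (9), average over $\tilde u\in[\rho,1]$, and use $A_B(1,u)\ge0$. We get
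$$uA_S'(u,\beta)\le a\,\mathrm{SB}+\tfrac87\beta A_B(\rho,u).$$
Since $\ln(\rho/r)<21$,
$$A_S(\rho,\beta)-A_S(r,\beta)\le21a\,\mathrm{SB}+\tfrac87\beta\int_r^\rho A_B(\rho,u)\,\frac{du}u. \tag{12}$$

**Step 3: clocks in $(0,r]$.** Take $\sigma=0.98\,u^{1-a}$, which lies between $0.98u$ and $10^{-7}$. Divide (10) by $\sigma$ and integrate:
$$A_S(r,\beta)\le\frac{r^a}{0.98}\,\mathrm{SB}+\frac{3r^{1/3}}{0.98^{2/3}}\,\mathrm{FB}\le\frac{r^a}{0.98}\,\mathrm{SB}+0.0015\,\mathrm{FB}. \tag{13}$$

**Step 4: combining the ranges.** The function $r^a/0.98+21a$ is convex in $a$, and is below $1.03$ at $a=0$ and at $a=1/90$. Put
$$K=1.03\,\mathrm{SB}+0.0015\,\mathrm{FB},\qquad I=\int_r^\rho A(\rho,q)\,\frac{dq}q.$$
Add (12), (13) and their counterparts with the sides exchanged. For all $q\le\rho$,
$$A(\rho,q)\le2K+\tfrac87\,qI. \tag{14}$$
Integrating (14) against $dq/q$ over $[r,\rho]$ gives $I\le42K+\frac17\max\{I,0\}$, so $I\le49K$. Taking $q=\rho$ in (14) then gives $A(\rho,\rho)\le9K$. By (11),
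$$\mathrm{FB}\le72K+\tfrac{56}{90}\,\mathrm{SB}\le75\,\mathrm{SB}+0.108\,\mathrm{FB}.$$
Hence $\mathrm{FB}\le90\,\mathrm{SB}$, and Theorem 1 is proved. ∎

### 4.3 The Limit of the Guarantee

Submodularity of the valuations would suffice for every step above except one in the proof of Lemma 6. The next theorem shows that the stronger assumption is needed.

**Theorem 2 (Submodularity Is Not Enough).** *For every integer $n\ge2$ there is a market with independent, finitely supported types in which every feasible mechanism has gains from trade at most $\frac8n\mathrm{FB}$, where $\mathrm{FB}>0$. The market has one buyer, whose valuations are monotone and submodular, and each seller holds one unit.*

The proof is in Appendix E.

## 5 Conclusion

With independent finite types and gross substitutes on both sides, private capacities and demands cost only a constant factor in the efficiency of a self-financing repurchasing market. With merely submodular preferences the loss is unbounded.

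The best constant lies between 1/100 and 1/2, and we have not determined it. We also do not obtain a polynomial-time algorithm, dominant-strategy incentives or ex post participation.

## A Omitted Proof of Lemma 1

For $R\subseteq X\cup O$, call a set *admissible for $R$* if it lies between $R\cap X$ and $R$. Let $U(R)$ be the largest value of such a set. It is finite because $v(R\cap X)$ is finite.

Take $R\subseteq R'$ and $e\notin R'$. We must show that
$$U(R'+e)+U(R)\le U(R')+U(R+e).$$
Let $Y$ be optimal for $R'+e$, and let $Z$ be optimal for $R$.

If $e\notin Y$, then $e\in O$. So $Y$ is admissible for $R'$ and $Z$ is admissible for $R+e$.

If $e\in Y$, apply (1). When $e'$ is a unit, it lies in $R\cap O$, because $e'\in Z\setminus Y$ and $R\cap X\subseteq Y$. So $Y-e+e'$ is admissible for $R'$ and $Z+e-e'$ is admissible for $R+e$. The inequality follows in both cases. ∎

## B Omitted Proof of Lemma 2

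If $\mathrm{FB}=0$, no trade suffices. Otherwise we mix three mechanisms. Let $\mathcal M_0$ solve (4).

By submodularity, some single ticket has positive total value at some profile. Mechanism $\mathcal M_1$ offers only this ticket, at fixed prices that those two types accept, with the buyer paying strictly more than the seller receives. It is truthful and individually rational, and its expected profit is positive.

Let $\bar c$ exceed every finite cost. Mechanism $\mathcal M_2$ asks each seller for a uniformly random bundle from her reported capacity set $C$, leaves it unused, and pays her $\bar c\,|C|$. It is individually rational. Reports with the same capacity set are treated identically. A report with a strictly smaller set loses at least $\bar c$ and saves less than $\bar c$. A report whose set is not contained in the true one has utility $-\infty$.

After the reports, run $\mathcal M_1$ with probability $\eta_1$, $\mathcal M_2$ with probability $\eta_2$, and $\mathcal M_0$ otherwise, where $0<\eta_2\ll\eta_1\ll1$. The mixture satisfies all incentive and participation constraints. It has expected profit $\Sigma\ge0$ and gains from trade at least $\mathrm{SB}-\eta$.

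Finally, rebalance the payments in the standard way (cf. [16]). Let $\pi_i$ be the interim payments of the mixture. Order the clients cyclically and charge client $i$
$$\pi_i(t_i)-\pi_{i+1}(t_{i+1})+\mathbb E\,\pi_{i+1}-\Sigma/|N|.$$
These charges sum to zero, and every interim payment falls by the constant $\Sigma/|N|$. ∎

## C Omitted Proof of Lemma 3

Program (4) is feasible and bounded. Take optimal nonnegative multipliers: $\lambda$ for the budget, $\nu_i(\tau)$ for participation, and $\mu_i(\tau',\tau)$ for the constraint that $\tau'$ does not gain by reporting $\tau$. Set $\mu_i=0$ for omitted constraints.

Payments are free variables, so their coefficients in the Lagrangian vanish:
$$\lambda f_i(\tau)+\sum_{\tau'}\mu_i(\tau',\tau)=\sum_{\tau'}\mu_i(\tau,\tau')+\nu_i(\tau). \tag{15}$$
Using (15), the Lagrangian equals
$$\sum_{i,\tau}\Big[(1+\lambda)f_i(\tau)V_i(\tau,\tau)-\sum_{\tau'}\mu_i(\tau',\tau)\big(V_i(\tau',\tau)-V_i(\tau,\tau)\big)\Big].$$
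Set $a=1/(1+\lambda)$ and $L_i(\tau,\tau')=a\,\mu_i(\tau',\tau)/f_i(\tau)$ for $\tau'\ne\tau$. The Lagrangian is then $a^{-1}\,\mathbb E\sum_i\psi_i(t_i,Z)$. By strong duality its maximum over allocation rules is $\mathrm{SB}$, which is (5).

A positive rate from $\tau$ to $\tau'$ requires $C_i(\tau)\subseteq C_i(\tau')$. Finally, (15) gives
$$(f_iL_i)(\tau)=a\big(\lambda f_i(\tau)-\nu_i(\tau)\big)\le(1-a)f_i(\tau).\qquad∎$$

## D Omitted Proof of Lemma 6

The argument allows capacity sets on both sides and uses no property peculiar to either side. It therefore suffices to treat $A_S$. Put
$$\varepsilon=2\sigma^{1/3}<0.01,\qquad\delta=\varepsilon^2/8,\qquad D=\lceil1/\varepsilon\rceil.$$
Then $\sigma/\delta=\varepsilon$ and $8D\delta\le1.01\,\varepsilon$. By (7), an independent clock $u_i$ that is uniform on $[\rho,1]$ satisfies
$$\mathbb E\,(h-L_ih)(t_i(u_i))=\tfrac87\,\mathbb E\big[h(t_i)-\rho\,h(t_i(\rho))\big]. \tag{16}$$

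**Step 1: a stationary sequence of reference profiles.** Let $\Pi_b$ be the transition matrix from $t_b$ to $t_b(\rho)$. By (6), $f_b-\rho f_b\Pi_b\ge0$. Hence
$$Q_b(\tau,\tau')=\rho\,\Pi_b(\tau,\tau')+(f_b-\rho f_b\Pi_b)(\tau')$$
is a stochastic matrix with $f_bQ_b=f_b$ and $Q_b\ge\rho\,\Pi_b$.

Independently for each buyer, let $t_b^D,\dots,t_b^1,t_b^0,t_b^{-1}$ be a stationary $Q_b$-chain, run in this order. Set $t_b=t_b^0$, and run the continuous chain $t_b(\cdot)$ from it with fresh randomness. Each seller has a single reference type $t_s$.

For $0\le d\le D$, the profile $(t_B^d,t_S)$ follows the prior. Let $X^d=X(t_B^d,t_S)$, with its reference prices.

**Step 2: roles and options.** Each seller independently receives role $*$ with probability $\sigma$, each of the roles $0,\dots,D$ with probability $\delta$, and otherwise no role.

The *required* tickets $F$ are those of $X^0$ whose seller has role $*$. The *optional* tickets of generation $d$ are those of $X^d$ whose seller has role $d$. Let $O^{k,l}$ be the union of generations $k,\dots,l$. Define
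$$U_b(\tau;F,O)=\max_{Y\subseteq O_b}\bar v_b(\tau,F_b\cup Y),\qquad W_l=\sum_b\mathbb E\,U_b(t_b;\emptyset,O^{0,l}).$$
Note that $U_b(\tau;\emptyset,O)\ge0$ for every $\tau$. Also, $U_b(\tau;F,O)$ is finite for every $\tau$ reachable from $t_b$.

We have $0\le W_l\le\mathrm{FB}$. Indeed, let every buyer take a maximizer at her type $t_b$. Each seller then serves a subset of a single $X^d$, so her net value at $t_s$ is nonnegative by (8), and Lemma 4 applies.

Consequently there is a fixed index $j\in\{0,\dots,D-1\}$ with
$$W_{j+1}-W_j\le\mathrm{FB}/D\le\varepsilon\,\mathrm{FB}. \tag{17}$$
Write $O=O^{0,j}$.

**Step 3: the test market.** The following clients are present.

- Sellers with role $*$, with type $t_s(u)$.
- Sellers with a role in $\{0,\dots,j\}$, called *helpers*, with type $t_s(u_s)$.
- Each buyer independently with probability $\beta$, with type $t_b(u_b)$.

The clocks $u_s$ and $u_b$ are independent and uniform on $[\rho,1]$. Each present buyer receives $F_b$ together with a set of optional tickets attaining $U_b(t_b(u_b);F,O)$. Ties are broken by a fixed rule.

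A client's state depends only on her own randomness, so the states are independent. By (6), a buyer's presence-and-type probabilities are at most $(\beta/\rho)f_b\le f_b$. A seller's are at most
$$(\sigma u^{a-1}+8D\delta)\,f_s\le(0.98+0.0101)\,f_s\le f_s.$$
All bundles lie in the capacity sets, since these sets are closed under removing units and never shrink along the chains. By Lemma 4, the expected total net virtual value is at most $a\,\mathrm{SB}$.

The sellers with role $*$ contribute exactly $\sigma A_S'(u,\beta)$ to this total. We bound the other two contributions from below.

**Step 4: the helpers.** Put
$$M_s^d=\max_{Y\subseteq X^d_s}\bar v_s(t_s(\rho),Y).$$
We claim that $\rho\sum_s\mathbb E\,M_s^d\le\mathrm{FB}$. Consider another test market, in which every buyer has type $t_b^d$ and each seller is present with probability $\rho$, with type $t_s(\rho)$. Let each present seller serve her maximizer. The buyers' net values are nonnegative by (8), so the claim follows from Lemma 4.

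Return to the market of Step 3. Given $t_s$, the tickets of a helper $s$ are independent of her own clock and continuous chain. By (16) and (8), her expected net virtual value, conditional on role $d$, is at least $-\frac87\rho\,\mathbb E\,M_s^d$. Here we use that $M_s^d$ is independent of the roles. Each of the at most $D$ helper roles has probability $\delta$. So the helpers contribute at least
$$-\tfrac87D\delta\,\mathrm{FB}\ge-\tfrac{1.01}7\,\varepsilon\,\mathrm{FB}. \tag{18}$$

**Step 5: the buyers.** Condition on the reference profiles and the roles, and write $h(\tau)=U_b(\tau;F,O)$. If $Z$ attains $h(\tau)$, then $\bar v_b(\tau',Z)\le h(\tau')$ for every successor $\tau'$ of $\tau$. Hence $\bar\psi_b(\tau,Z)\ge(h-L_bh)(\tau)$. By (16), the buyers contribute at least
$$\tfrac87\beta\sum_b\mathbb E\big[U_b(t_b;F,O)-\rho\,U_b(t_b(\rho);F,O)\big]. \tag{19}$$
We estimate this sum in three parts.

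*(a) Required tickets barely hurt the reference type.* Condition on the reference profiles, on which sellers are helpers, and on the helpers' roles. Let $X'$ consist of the tickets of $X_b^0$ whose sellers are not helpers. Each of them is required with probability
$$q=\frac{\sigma}{1-(j+1)\delta}\le2\sigma\le0.01\,\varepsilon.$$
By Lemma 1, the function $R\mapsto U_b(t_b;R,O)$ is submodular on the subsets of $X'$. This is the step that needs gross substitutes. Its value at $X'$ is at least $\bar v_b(t_b,X')\ge0$. By (3),
$$\sum_b\mathbb E\,U_b(t_b;F,O)\ge(1-q)\,W_j. \tag{20}$$

*(b) Required tickets barely help the moved type.* Making tickets optional can only raise the maximum, so
$$U_b(\tau;F,O)\le U_b(\tau;\emptyset,O\cup F).$$
Condition on all types, and on all roles except for the distinction between $*$ and $0$. Each ticket of $F\cup O^{0,0}$ then belongs to $O^{0,0}$ with probability $\delta/(\sigma+\delta)=1/(1+\varepsilon)$. The function $R\mapsto U_b(t_b(\rho);\emptyset,(O\setminus O^{0,0})\cup R)$ is nonnegative, and it is submodular by Lemma 1. Applying (3) gives
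$$\mathbb E\,U_b(t_b(\rho);F,O)\le(1+\varepsilon)\,\mathbb E\,U_b(t_b(\rho);\emptyset,O). \tag{21}$$

*(c) The rents on optional tickets telescope.* Given the reference profiles and the roles, $t_b(\rho)$ has law $\Pi_b(t_b,\cdot)$, while $t_b^{-1}$ has law $Q_b(t_b,\cdot)\ge\rho\,\Pi_b(t_b,\cdot)$. Since $U_b(\cdot\,;\emptyset,O)\ge0$,
$$\rho\,\mathbb E\,U_b(t_b(\rho);\emptyset,O^{0,j})\le\mathbb E\,U_b(t_b^{-1};\emptyset,O^{0,j})=\mathbb E\,U_b(t_b^0;\emptyset,O^{1,j+1}).$$
The equality shifts every generation by one. It holds because the buyers' sequences are stationary and all numbered roles have the same probability. Adding the options of generation $0$ can only increase the last expression. Therefore
$$\rho\sum_b\mathbb E\,U_b(t_b(\rho);\emptyset,O)\le W_{j+1}. \tag{22}$$

By (20)–(22) and (17), the sum in (19) is at least
$$(1-q)W_j-(1+\varepsilon)W_{j+1}\ge-2.01\,\varepsilon\,\mathrm{FB}.$$
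Since $\beta\le1/8$, the buyers contribute at least $-\frac{2.01}7\,\varepsilon\,\mathrm{FB}$.

Combining this with (18) and Step 3, we obtain
$$\sigma A_S'(u,\beta)\le a\,\mathrm{SB}+\tfrac{3.02}7\,\varepsilon\,\mathrm{FB}\le a\,\mathrm{SB}+\sigma^{1/3}\,\mathrm{FB}.\qquad∎$$

## E Omitted Proof of Theorem 2

**The market.** The buyer has type $j\in\{1,\dots,n\}$ with probability $f_j$ proportional to $n^{-j}$.

Let $H_J$ be the $J$-th harmonic number, with $J$ so large that $\sum_j1/(f_jH_J)\le1/n$. Let $z$ take the values $l/H_J$ for $l=1,\dots,J$, with $\Pr[z\ge l/H_J]=1/l$. Then $\mathbb E z=1$. Choose $k$ so that the mean $\bar z$ of $k$ independent copies satisfies $\mathbb E|\bar z-1|\le1/n$.

There are groups $S_1,\dots,S_n$ of $k$ sellers each. Every seller holds one unit of a resource of her own, so we identify bundles with sets of sellers. A seller $s\in S_j$ has cost $P-z_s/(kf_j)$, where the $z_s$ are independent copies of $z$.

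Write $S_{<j}$ and $S_{>j}$ for the unions of the earlier and later groups. Let $\mathrm{mix}(Z)$ count the pairs in $Z$ that come from different groups. The buyer's valuation is
$$v(j,Z)=P|Z|+\frac{\mathbf 1[Z\cap S_{<j}\ne\emptyset]}{nf_j}-M\,|Z\cap S_{>j}|-M\,\mathrm{mix}(Z),\qquad M=J/f_n.$$
Each term is submodular. We take $P$ so large that $v$ is monotone and all costs are positive. Giving $S_j$ to type $j$ shows that $\mathrm{FB}\ge n$.

**The budget.** Fix a feasible mechanism. Call a client's payment, measured relative to a price of $P$ per unit, her *fee*. No more units are released than returned, so the total expected fee is nonnegative.

A seller in $S_j$ is in effect buying the right to sell at $P$, which is worth $z_s/(kf_j)$ to her. Her expected fee is at most the best posted-price revenue for this value [19], namely $1/(kf_jH_J)$. All sellers together therefore pay expected fees of at most $1/n$.

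For buyer type $j$, let $x_j$, $y_j$ and $c_j$ be the probabilities that her bundle meets $S_{<j}$, meets $S_j$, and meets both. Let $w_j\ge0$ be her utility. Her expected fee is at most $x_j/(nf_j)-Mc_j-w_j$.

For $j\ge2$ she can report $j-1$, and her penalty terms are no larger than those of type $j-1$. Since $w_{j-1}\ge0$ and $f_j/f_{j-1}=1/n$,
$$nf_jw_j\ge x_{j-1}+y_{j-1}-c_{j-1}-1/n.$$
Multiply the total expected fee by $n$ and use $nf_jM\ge1$:
$$0\le1+\sum_{j\le n}(x_j-c_j)-\sum_{j<n}(x_j+y_j-c_j)+1\le3-\sum_{j<n}y_j.$$
Hence $\sum_jy_j\le4$.

**The gains from trade.** We bound each contribution separately.

- The indicator terms contribute at most $1$.
- Sellers in groups earlier than the buyer's type contribute at most $\sum_j\sum_{l<j}f_j/f_l\le2$.
- Sellers in the buyer's own group contribute at most $\sum_j(y_j+\mathbb E|\bar z-1|)\le5$.
- Units from later groups contribute at most $0$, by the choice of $M$. So do unused units, because costs are positive.

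The total is at most $8\le\frac8n\mathrm{FB}$. ∎
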